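# ESTIMATING CORRELATION FROM THE HIGH, LOW AND CLOSING PRICES OF MANY ASSETS

Claude

*Autonomous unpublished manuscript*

Rogers and Zhou found the best cross-quadratic estimator of the correlation $\rho$ of two assets from one day's opening, high, low and closing prices. It is unbiased at $\rho=-1,0,1$ and has variance $1/2$ at $\rho=0$. We drop the restrictions to quadratic functions and to two assets. If each asset has $n$ companions in a single-index model, then one day's prices give an estimator which is unbiased for every $\rho$ and whose variance tends to zero, uniformly in $\rho$, if and only if the squared loadings have infinite sum. For loadings spread over an interval $(0,\beta)$, the best variance among sums of functions of pairs of assets is asymptotic to $\pi^2/(2\log^2 n)$ times that of the open–close estimator. We also prove that the Rogers–Zhou estimator at least halves the mean squared error at every $\rho$.

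**1. Introduction.** The opening, high, low and closing prices of an asset make up its daily *candlestick*. Their value for estimating volatility has been known since Parkinson (1980) and Garman and Klass (1980); see also Rogers and Satchell (1991). The early estimators were quadratic, and Meilijson (2011) and Bollerslev, Li and Li (2024) obtained further gains from other functions of the same data.

Correlation is harder. Brandt and Diebold (2006) treat currencies, for which a cross rate supplies the range of the difference of two log prices. Rogers and Zhou (2008) do without this, and minimize the variance at $\rho=0$ among bilinear functions of two candlesticks which are unbiased at $\rho=-1,0,1$. The minimum is $1/2$, against $1$ for the product of the returns. At other values of $\rho$ there is a bias, computable from Rogers and Shepp (2006), and the evidence for the gain is a simulation. Popov (2016) proposes more efficient modifications of this estimator, and Simsek (2026) chooses quadratic weights by minimizing a risk averaged over $\rho$. These methods estimate the correlation of a pair from the candlesticks of that pair. As we shall see, the worst-case one-day error of all such methods is bounded below by a positive constant.

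Candlesticks are published for thousands of assets, however, and we ask whether the others can help. Think of two indices, each accompanied by stocks which follow it up to independent noise. The closing prices of these stocks tell us nothing more about the correlation of the indices. Their highs and lows are reached at different times of the day, and so they say something about the *paths* of the indices. Theorem 1 shows that this is enough to drive the variance to zero without any bias, and says exactly when. It also solves asymptotically the optimization problem of Rogers and Zhou, with products of prices replaced by arbitrary functions of two candlesticks and with unbiasedness imposed at every $\rho$.

The rate comes from the singular values of an operator whose adjoint gives the conditional mean of Brownian motion given its candlestick. That conditional mean was studied by Riedel (2019); we know of no earlier result on the singular values. We state the results in Section 2, construct the estimators in Section 3 and prove the lower bounds in Section 4. The singular values are counted in Section 5, and Section 6 returns to quadratic estimators.

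**2. Estimating correlation.** Let the log prices $X_1,X_2$ be standard Brownian motions on $[0,1]$ with unknown correlation $\rho\in[-1,1]$. The companions of asset $i$ have log prices

$$X_{ik}=r_kX_i+(1-r_k^2)^{1/2}B_{ik},\qquad k\ge1,$$

where the $B_{ik}$ are standard Brownian motions, independent of each other and of $(X_1,X_2)$. The *loadings* $r_k$ are known, and $0\le r_k\le r_*<1$. Put $r_0=1$ and $X_{i0}=X_i$. We observe only

$$C_{ik}=(H_{ik},L_{ik},S_{ik})\equiv\Big(\max_{[0,1]}X_{ik},\ \min_{[0,1]}X_{ik},\ X_{ik}(1)\Big),\qquad i=1,2,\quad 0\le k\le n.$$

We write $(H_i,L_i,S_i)$ for $C_{i0}$. The case $n=0$ is the setting of Theorem 1 of Rogers and Zhou (2008), whose estimator is

$$\hat\rho_Q=\tfrac12(S_1S_2+U_1U_2),\qquad U_i\equiv\frac{H_i+L_i-S_i}{(3-4\log2)^{1/2}}.\tag{1}$$

An estimator $\hat\rho$ is *unbiased* if $E_\rho\hat\rho=\rho$ for all $\rho\in[-1,1]$. The open–close estimator $S_1S_2$ has variance $1+\rho^2$, so we measure risk by

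$$\mathcal R(\hat\rho)\equiv\sup_{|\rho|\le1}\frac{E_\rho(\hat\rho-\rho)^2}{1+\rho^2}.$$

This is at least $E_0\hat\rho^2$, the criterion of Rogers and Zhou. We call $\hat\rho$ *pairwise* if

$$\hat\rho=\sum_{j,k=0}^n g_{jk}(C_{1j},C_{2k}),$$

where each term is square integrable when $\rho=0$, and *cross-quadratic* if each $g_{jk}$ is bilinear. Let $V_n$ be the infimum of $\mathcal R$ over all unbiased estimators, and $V_n^{\rm pair}$ the infimum over unbiased pairwise estimators.

The loadings are *spread over* $(\alpha,\beta)$, where $0\le\alpha<\beta<1$, if for all large $n$ each subinterval of length $(\log n)^{-2}$ contains at least $n(\log n)^{-3}$ of $r_1,\dots,r_n$. This holds for almost every sequence drawn independently from a density which is bounded away from zero on $(\alpha,\beta)$.

THEOREM 1. (i) *$V_n\to0$ if and only if $\sum r_k^2=\infty$. If the sum is finite, then $\mathcal R(\hat\rho)$ is bounded away from zero over all $n$ and all estimators, biased or not.*

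(ii) *Whatever the loadings, all unbiased pairwise estimators satisfy*

$$E_0\hat\rho^2\ge(1-o(1))\frac{\pi^2}{2\log^2n},$$

*where the $o(1)$ depends only on $n$ and $r_*$.*

(iii) *If the loadings are spread over some interval, then $V_n^{\rm pair}=O(1/\log^2n)$. If they are spread over an interval $(0,\beta)$, then*

$$V_n^{\rm pair}\sim\frac{\pi^2}{2\log^2n}.$$

REMARK. Part (i) covers equal positive loadings, and also, on taking $r_k=0$ for $k\ge1$, the two-asset problem. The gain requires highs and lows: given $(S_1,S_2)$, the law of the remaining closing prices does not depend on $\rho$. It also requires functions which are not quadratic, as the next result shows.

THEOREM 2. (i) *$E_\rho(\hat\rho_Q-\rho)^2\le(1+\rho^2)/2$ for all $\rho$, with equality only at $\rho=0$. Thus $\mathcal R(\hat\rho_Q)=1/2$.*

(ii) *For any $n$ and any loadings, a cross-quadratic estimator whose mean has derivative $1$ at $\rho=0$ satisfies $E_0\hat\rho^2\ge1/2$.*

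We now fix notation for the proofs. Let $X$ be a standard Brownian motion with candlestick $C=(H,L,S)$, and let $B$ be an independent copy of $X$. Write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|=\|\cdot\|_2$. Let $\Pi_m$ be the projection onto the $m$th Wiener chaos of $X$, and let $T_r=\sum_m r^m\Pi_m$. We use Mehler's formula and hypercontractivity [see Janson (1997)] in the forms

$$E[f(rX+\sqrt{1-r^2}B)\mid X]=T_rf,\qquad E_\rho[f(X_1)g(X_2)]=\sum_{m\ge0}\rho^m\langle\Pi_mf,\Pi_mg\rangle,\tag{2}$$

$$\|T_rf\|\le\|f\|_{1+r^2},\qquad\|\Pi_mf\|_4\le3^{m/2}\|\Pi_mf\|.\tag{3}$$

The letters $K$ and $c$ denote positive constants which may change from line to line and may depend on fixed parameters, but never on $n$.

For a square integrable function $g=g(C)$, define $Ag\in L^2[0,1]$ by

$$\Pi_1g=\int_0^1(Ag)(t)\,dX(t).$$

The following is proved in Section 5, independently of Sections 3 and 4.

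PROPOSITION 3. *The operator $A$ is compact, and its squared singular values $\lambda_1\ge\lambda_2\ge\cdots$ satisfy*

$$N(\Lambda)\equiv\#\{j:\lambda_j\ge e^{-\Lambda}\}\sim\frac{2\Lambda^2}{\pi^2}\qquad(\Lambda\to\infty).$$

*Equivalently, $-\log\lambda_j\sim\pi\sqrt{j/2}$.*

**3. Constructing the estimators.** The plan is to recover $N$ orthonormal Wiener integrals of each $X_i$ from its companions, to average their products, and to remove the remaining bias using $S_1$ and $S_2$. We begin with the last step.

LEMMA 4. *For each $m\ge0$ there is a statistic $q_m(S_1,S_2)$ with $E_\rho q_m=\rho^m$ and $E_\rho q_m^2\le e^2(m+1)$ for all $\rho\in[-1,1]$.*

PROOF. Take $q_0=1$, and let $m\ge1$. The variables $x=(S_1+S_2)/2$ and $y=(S_1-S_2)/2$ are independent, with variances $(1\pm\rho)/2$. For $z=me^{i\theta}$, put

$$G_\theta=e^{z\cos\theta}\cosh(ax)\cosh(by),\qquad a^2=2z(1-\cos\theta),\quad b^2=-2z(1+\cos\theta).$$

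Then $E_\rho G_\theta=e^{z\rho}$. Since $(\operatorname{Re}a)^2=(\operatorname{Re}b)^2=m\sin^2\theta$ and $|\cosh w|^2\le\cosh(2\operatorname{Re}w)$, we have

$$E_\rho|G_\theta|^2\le\exp(2m\cos^2\theta+2m\sin^2\theta)=e^{2m}.$$

Set

$$q_m=\operatorname{Re}\frac{m!}{2\pi m^m}\int_0^{2\pi}G_\theta e^{-im\theta}\,d\theta .$$

Its mean is $\rho^m$ by Cauchy's formula, and its $L^2$ norm is at most $m!e^m/m^m\le e\sqrt m$. □

Consider now a single group, made of $X$ and the candlesticks $C_k$ of $r_kX+(1-r_k^2)^{1/2}B_k$. A *statistic* is a function of finitely many of the $C_k$. For a function $\eta$ of $X$ and the $B_k$, write $\eta^{(i)}$ for its value in group $i$, and define the norm

$$\|\eta\|_*=\big\|E[|\eta|^2\mid X]\big\|^{1/2}+\Big(\sum_m(m+1)^{1/2}\|\Pi_mE[\eta\mid X]\|^2\Big)^{1/2}.$$

On the first chaos this is a constant multiple of $\|\cdot\|$. Also,

$$\|\eta\|_*\le\|E[\eta\mid X]\|_*+\|\operatorname{Var}(\eta\mid X)\|^{1/2}.\tag{4}$$

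LEMMA 5. *Let $Z_1,\dots,Z_N$ be orthonormal in the first chaos, and let $\xi_j$ be statistics with $\|\xi_j-Z_j\|_*\le\delta\le1$. There is a function $q$ such that*

$$\hat\rho=\frac1N\sum_{j=1}^N\xi_j^{(1)}\xi_j^{(2)}-q(S_1,S_2)\tag{5}$$

*is unbiased and $\mathcal R(\hat\rho)^{1/2}\le N^{-1/2}+K\delta$, with $K$ an absolute constant.*

PROOF. The two groups are independent given $(X_1,X_2)$. By the Cauchy–Schwarz inequality, $\eta^{(1)}\zeta^{(2)}$ therefore has $L^2(P_\rho)$ norm at most $\|\eta\|_*\|\zeta\|_*$. So the average in (5) is within $K\delta$, in $L^2(P_\rho)$, of $N^{-1}\sum Z_j^{(1)}Z_j^{(2)}$. The latter has mean $\rho$ and variance $(1+\rho^2)/N$.

Put $f_j=E[\xi_j\mid X]-Z_j$. By (2), the bias of the average is

$$\frac1N\sum_j\Big(2\rho\langle Z_j,f_j\rangle+\sum_m\rho^m\|\Pi_mf_j\|^2\Big)\equiv\sum_m\varepsilon_m\rho^m,$$

and $\sum(m+1)^{1/2}|\varepsilon_m|\le K\delta$. Take $q=\sum\varepsilon_mq_m$. By Lemma 4, for every $\rho$ this series converges almost surely and in $L^2(P_\rho)$, has the required mean, and has norm at most $K\delta$. □

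PROOF OF SUFFICIENCY IN THEOREM 1(i). Let $\mathcal Z$ be the set of first-chaos variables which are limits of statistics in $\|\cdot\|_*$. It is a closed subspace. Since $V_n$ is nonincreasing, Lemma 5 reduces the problem to showing that $\mathcal Z$ has infinite dimension.

*Case 1: $r_k\to0$.* Discard the finitely many $k$ with $r_k>1/2$, and put $s_n=\sum_{k\le n}r_k^2\to\infty$. For bounded centred $g$, let $\xi=s_n^{-1}\sum_{k\le n}r_kg(C_k)$. By (3), $\|T_rg-r\Pi_1g\|_*\le Kr^2\|g\|$ for $r\le1/2$. Hence, by (4),

$$\|\xi-\Pi_1g\|_*\le K\|g\|s_n^{-1}\sum_{k\le n}r_k^3+\|g\|_\infty s_n^{-1/2}\to0.$$

So $\Pi_1g\in\mathcal Z$. These variables span an infinite-dimensional space, by Proposition 3.

*Case 2: $r_k\to r\in(0,1)$ along a subsequence.* Fix $t\in(0,1)$. We first claim that if $f$ is continuous, $f(0)=0$ and $W=B+f$, then as $\lambda\to\infty$

$$\log P\big(\max W\ge\lambda t,\ W(1)\le\lambda(2t-1)\big)=-\tfrac12\lambda^2+\lambda\big(2f(t)-f(1)\big)+o(\lambda).\tag{6}$$

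The event contains the intersection of the independent events $\{0\le W(t)-\lambda t\le1/\lambda\}$ and $\{W(t)-W(1)\ge\lambda(1-t)+1/\lambda\}$. Their Gaussian probabilities give the lower bound.

For the upper bound, divide $[0,1]$ into $\lceil\lambda^3\rceil$ equal cells. Except with probability $O(\lambda^3e^{-c\lambda^{5/2}})$, the oscillation of $B$ on every cell is at most $\lambda^{-1/4}$. The event in (6) then forces

$$W(s)\ge\lambda t-o(1),\qquad W(s)-W(1)\ge\lambda(1-t)-o(1)$$

at some grid point $s$. Fix a small $\delta>0$, let $s'$ be the point of $[t-\delta,t+\delta]$ nearest to $s$, and put

$$G_s=\frac t{s'}W(s)+\frac{1-t}{1-s'}\big(W(s)-W(1)\big),\qquad\kappa_s=\frac{t^2}{s'}+\frac{(1-t)^2}{1-s'}=1+\frac{(s'-t)^2}{s'(1-s')}.$$

The two inequalities imply $G_s\ge\lambda\kappa_s-o(1)$. Since $\operatorname{Var}G_s\le\kappa_s$, this has probability at most $\exp\{-\lambda^2\kappa_s/2+\lambda EG_s+o(\lambda)\}$. The points with $|s-t|\ge\delta$ are negligible, because there $\kappa_s\ge1+4\delta^2$. At the others, $\kappa_s\ge1$, and $EG_s\to2f(t)-f(1)$ uniformly as $\delta\to0$. Summing over the grid proves (6).

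Let $\sigma=(1-r^2)^{1/2}$ and $D_\lambda=\{H\ge\sigma\lambda t,\ S\le\sigma\lambda(2t-1)\}$. With $\Phi$ the normal distribution function, let $\Psi_\lambda(p)$ be $\lambda+\Phi^{-1}(p)$ clipped to $[-\lambda,\lambda]$. This is a Lipschitz function on $[0,1]$. Applying (6) with $f=rX/\sigma$, we find that for every path of $X$

$$Y_\lambda\equiv\Psi_\lambda(T_r1_{D_\lambda})\to(r/\sigma)\big(2X(t)-X(1)\big).\tag{7}$$

To strengthen the convergence, call a functional $Y$ *$K$-Lipschitz* if $|Y(X+h)-Y(X)|\le K\|h'\|$ for all Cameron–Martin shifts $h$. Such a functional has Gaussian tails about its median, with constants depending only on $K$, and satisfies $\sum m\|\Pi_mY\|^2\le K^2$ [Bogachev (1998), Sections 4.5 and 5.11]. The Cauchy–Schwarz inequality then shows that

$$\|\eta_j\|_*\to0\quad\text{if }\|\eta_j\|_4\to0\text{ and the }E[\eta_j\mid X]\text{ are uniformly Lipschitz.}\tag{8}$$

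By the Cameron–Martin formula and the Neyman–Pearson lemma, shifting $B$ by $h$ changes $\Phi^{-1}$ of any probability by at most $\|h'\|$; this is the shift inequality of Kuelbs and Li (1998). So $Y_\lambda$ is $(r/\sigma)$-Lipschitz. The medians are bounded by (7), so (7) holds in $L^4$, and by (8) it holds in $\|\cdot\|_*$.

Finally, fix $\lambda$, and let $\hat p_j$ be the proportion of the first $j$ candlesticks of the subsequence which lie in $D_\lambda$. Then $\hat p_j\to T_r1_{D_\lambda}$ in $L^2$, so the bounded variables $\Psi_\lambda(\hat p_j)$ converge to $Y_\lambda$ in $L^4$. The conditional mean $E[\Psi_\lambda(\hat p_j)\mid X]$ is a function of the $j$ success probabilities $T_{r_k}1_{D_\lambda}$, with Lipschitz constant $\operatorname{Lip}(\Psi_\lambda)/j$ in each. These probabilities are uniformly Lipschitz by the shift inequality, so (8) applies again. Thus $2X(t)-X(1)\in\mathcal Z$ for every $t\in(0,1)$. □

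PROOF OF THE UPPER BOUNDS IN THEOREM 1(iii). For centred $g$, the variable $\Pi_1g$ is the value at $z=0$ of $T_zg/z$, and we shall reach it by extrapolating in the loading. The idea is akin to that of Cook and Stefanski (1994). The weights come from a Blaschke product, as is usual in optimal recovery [Micchelli and Rivlin (1977)].

*The domain.* As a family of operators on $L^4$, $T_z$ is analytic in $|z|<3^{-1/2}$, by (3). It is also analytic near each point of $(0,1)$, since a symmetric Markov semigroup is analytic on $L^4$ [Stein (1970), Chapter III]. Choose an open rectangle $\Omega\supset[0,\beta]$, symmetric about the real axis, whose closure lies in this region and in the open unit disc. If $\beta<1/2$, take $\Omega=\{|z|<1/2\}$ instead. For centred $g\in L^4$, the function $F(z)=T_zg/z$ is analytic on $\Omega$, and

$$\sup_\Omega\|F\|_*\le K\|g\|_4.\tag{9}$$

Let $\chi$ map $\Omega$ conformally onto the unit disc, with $\chi(0)=0$ and $\chi'(0)>0$. It is real and increasing on the real axis. Put

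$$\gamma=\chi(\beta)<1,\qquad Q=\frac{4e\gamma}{(\beta-\alpha)\min_{[\alpha,\beta]}\chi'}.$$

Choose $\theta>0$ with

$$\theta\Big(1+4\beta^2+\frac{6\log Q}{\log(1/\gamma)}\Big)<1,\tag{10}$$

and let $M=\lceil3\theta\log n/\log(1/\gamma)\rceil$.

*The weights.* Divide $(\alpha,\beta)$ into $2M$ equal intervals. For large $n$ we can form $n'=\lfloor n/\log^3n\rfloor$ disjoint blocks of companions, each having one loading in every even-numbered interval. For a block with loadings $x_1<\dots<x_M$, put

$$y_i=\chi(x_i),\qquad b(z)=\prod_i\frac{z-y_i}{1-y_iz},\qquad u_i=-\frac{b(0)}{y_ib'(y_i)}.$$

Apply the residue theorem to $b(0)F(\chi^{-1}(z))/(zb(z))$ on circles whose radii tend to $1$. This gives

$$\Big\|F(0)-\sum_iu_iF(x_i)\Big\|_*\le\gamma^M\sup_\Omega\|F\|_*.\tag{11}$$

Moreover $|y_i-y_j|\ge d|i-j|$, where $d=(\beta-\alpha)\min\chi'/(2M)$, so that

$$\sum_i|u_i|\le\sum_i\prod_{j\ne i}\frac{y_j}{|y_i-y_j|}\le\frac{(2\gamma/d)^{M-1}}{(M-1)!}\le Q^M.$$

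Give the companion with loading $x_i$ the weight $u_i/(n'x_i)$, and give unused companions weight zero. Since $x_i\ge c/M$, the resulting weights $w_k$ satisfy $\sum w_k^2\le KM^2Q^{2M}/n'$.

*The statistics.* Let $N=N(\theta\log n)$. The singular value decomposition of $A$ provides $g_1,\dots,g_N$ with $\|g_j\|^2\le n^\theta$ such that the $Z_j=\Pi_1g_j$ are orthonormal. Let $\tilde g_j$ be $g_j1_{\{|g_j|\le n^{2\theta}\}}$ minus its mean, and put

$$\xi_j=\sum_kw_k\tilde g_j(C_k).$$

Testing against unit first-chaos variables and using Hölder's inequality, we get

$$\|\Pi_1\tilde g_j-Z_j\|\le3^{1/4}\|g_j\|\,P(|g_j|>n^{2\theta})^{1/4}\le Kn^{-\theta/4}.$$

By (9) and (11),

$$\|E[\xi_j\mid X]-\Pi_1\tilde g_j\|_*\le K\gamma^Mn^{2\theta}\le Kn^{-\theta}.$$

By (3) and (10),

$$\|\operatorname{Var}(\xi_j\mid X)\|\le\sum_kw_k^2\|T_{r_k}(\tilde g_j^2)\|\le\|\tilde g_j^2\|_{1+\beta^2}\sum_kw_k^2\le Kn^{\theta(1+4\beta^2)}\frac{M^2Q^{2M}}{n'}\le Kn^{-c}.$$

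Thus Lemma 5 applies with $\delta=Kn^{-c}$. The estimator (5) is pairwise, and Proposition 3 gives

$$V_n^{\rm pair}\le(1+o(1))\frac{\pi^2}{2\theta^2\log^2n}.$$

If $\alpha=0$, we may replace $\beta$ by any smaller positive number. For $\beta<1/2$ we have $\chi(z)=2z$, $\gamma=2\beta$ and $Q=4e$. As $\beta\to0$, condition (10) therefore allows $\theta\to1$. □

**4. Lower bounds.** We first show that a companion's candlestick carries only a finite amount of information about $X$.

LEMMA 6. *For $|r|<1$, let $C'$ be the candlestick of $Y=rX+(1-r^2)^{1/2}B$. The law of $(X,C')$ has a density $\ell_r$ with respect to the product of its marginals, and $\ell_r\in L^{1+\varepsilon}$ with $\varepsilon=1/100$. For all sufficiently small $|r|$, we have $\|\ell_r-1\|\le K|r|$.*

PROOF. Let $\tau_1<\tau_2$ be the times of the two extremes of $Y$, and let $\Delta=\min(\tau_1,\tau_2-\tau_1,1-\tau_2)$. Each extreme occurs at an arcsine distributed time. Also $|Y(1)|\le[Y](\tau_2-\tau_1)^{1/4}$, where the $1/4$-Hölder constant $[Y]$ is integrable. Hence $P(\Delta\le u)\le Ku^{1/8}$.

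On the event $G_j=\{2^{-j}<\Delta\le2^{1-j}\}$, each of the three gaps contains a dyadic interval of length $2^{-j-1}$. There are at most $K8^j$ choices of these intervals and of the order of the extremes. Fix a choice, and let $W_1,W_2,W_3$ be the increments of $B$ over the three intervals. On the corresponding event, the first extreme is an extreme over the stretch between the first two intervals, and similarly for the second. So the two extremes and the close equal

$$(1-r^2)^{1/2}(W_1,\ W_1+W_2,\ W_1+W_2+W_3)$$

plus a function of $X$ and of the increments of $B$ outside the intervals. It follows that the conditional law of $C'$ given $X$, restricted to $G_j$, has a density $p_j(\cdot\mid X)\le K8^j2^{3j/2}\le K2^{5j}$. Therefore

$$E\int p_j^{1+2\varepsilon}\le K2^{10\varepsilon j}P(G_j)\le K2^{-j/40}.$$

By Minkowski's inequality, $p(\cdot\mid X)=\sum_jp_j(\cdot\mid X)$ satisfies $E\,p(C'\mid X)^{2\varepsilon}<\infty$. The marginal density $p$ has all moments, so $E\,p(C')^{-2\varepsilon}=\int p^{1-2\varepsilon}<\infty$ by Hölder's inequality. The Cauchy–Schwarz inequality gives $\ell_r\in L^{1+\varepsilon}$.

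Now fix the value of $C'$ and regard $\ell_r$ as a function of $X$. It has mean $1$, and $\ell_{ar}=T_a\ell_r$. With $a^2=\varepsilon/2$, (3) and Jensen's inequality give

$$E\ell_{a/2}^2\le\big(E\ell_{1/2}^{1+a^2}\big)^2\le E\ell_{1/2}^{1+\varepsilon}.$$

Integrating over $C'$ shows that $\ell_{a/2}\in L^2$. The last assertion follows from $\ell_r-1=T_{2r/a}(\ell_{a/2}-1)$ for $|r|\le a/2$. □

PROOF OF NECESSITY IN THEOREM 1(i). We bound a divergence by a mutual information, as Hadar et al. (2019) do for correlation estimation under communication constraints. Let $J(r)=I(X;C')$ in the setting of Lemma 6. It is finite and nondecreasing on $[0,1)$, and it is at most $\|\ell_r-1\|^2$. So $J(r)\le Kr^2$ on $[0,r_*]$.

Let $\mathcal C_i=(C_{i0},\dots,C_{in})$. The law $P_0$ of the data is the product of the two marginals of $P_{1/2}$. Data processing, the chain rule and the conditional independence of the companions give, at $\rho=1/2$,

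$$\begin{aligned}\operatorname{KL}(P_{1/2}\|P_0)=I(\mathcal C_1;\mathcal C_2)&\le I(\mathcal C_1;X_2)\\&\le I(C_{10};X_2)+I(C_{11},\dots,C_{1n};X_1)\le J(1/2)+\sum_{k\ge1}J(r_k).\end{aligned}$$

This is bounded in $n$ when $\sum r_k^2<\infty$. For any estimator,

$$E_0\hat\rho^2+E_{1/2}(\hat\rho-\tfrac12)^2\ge\tfrac18\int\min(dP_0,dP_{1/2})\ge\tfrac1{16}e^{-\operatorname{KL}(P_{1/2}\|P_0)},$$

where the last step is Lemma 2.6 of Tsybakov (2009). □

PROOF OF THEOREM 1(ii). The paths $X_{1j}$ and $X_{2k}$ have correlation $\rho r_jr_k$. By Lemma 6, for small $\rho$,

$$|E_\rho g_{jk}-E_0g_{jk}|\le K|\rho|(E_0g_{jk}^2)^{1/2}.$$

The mean is differentiable at $0$ when $g_{jk}$ is a finite sum of products, by (2), and such sums are dense. So the derivative at $0$ exists for every $g_{jk}$, and is continuous in $L^2(P_0)$.

Suppose first that every $g_{jk}$ is a finite sum of products. Then $\hat\rho=\sum t_{ij}\zeta_i^{(1)}\zeta_j^{(2)}$, where the $\zeta_i$ are an orthonormal basis of a finite-dimensional space of statistics of the form

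$$\zeta=\text{const}+\sum_{k=0}^ng_k(C_k),\qquad Eg_k=0.$$

Choose the basis to diagonalize the quadratic form $\|\Pi_1E[\zeta\mid X]\|^2$, with eigenvalues $1\ge\mu_1\ge\mu_2\ge\cdots$. By (2),

$$\Big(\frac d{d\rho}E_\rho\hat\rho\Big|_{\rho=0}\Big)^2=\Big(\sum_it_{ii}\mu_i\Big)^2\le E_0\hat\rho^2\sum_i\mu_i^2.\tag{12}$$

Now $\Pi_1E[\zeta\mid X]=\Pi_1\sum_kr_kg_k$, while

$$\|\zeta\|^2\ge E\operatorname{Var}(\zeta\mid X)\ge(1-r_*^2)\sum_{k\ge1}\|g_k\|^2,\qquad\|g_0\|\le\|\zeta\|+\sum_{k\ge1}\|g_k\|.$$

So the linear map $\zeta\mapsto\sum r_kg_k$ has squared norm at most $Kn$, and the min–max principle gives $\mu_i\le Kn\lambda_i$. We may therefore replace $\sum\mu_i^2$ in (12) by $\sum_{i\ge1}\min(1,Kn\lambda_i)$. In this form (12) extends by continuity to all pairwise estimators.

By Proposition 3, for fixed $\varepsilon>0$ and large $n$ we have $Kn\lambda_i\le e^{-c\sqrt i}$ whenever $i\ge(1+\varepsilon)2\pi^{-2}\log^2n$. The sum is thus at most $(1+o(1))2\pi^{-2}\log^2n$. For an unbiased estimator the left side of (12) is $1$. This proves (ii), and with it the lower bound in (iii). □

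**5. Counting singular values.** We prove Proposition 3 by measuring an area in the time–frequency plane, in the manner of Daubechies (1988). Functions may now be complex valued. Let

$$\psi_{uq}(v)=\exp\{-(v-u)^2/2+iq(v-u)\},\qquad(u,q)\in\eta\mathbb Z^2.$$

We use the following theorems on these functions in $L^2(\mathbb R)$, due to Lyubarskii (1992) and Seip and Wallstén (1992):

$$\|\psi\|^2\le K\sum|\langle\psi,\psi_{uq}\rangle|^2\quad\text{for all }\psi,\qquad\text{if }\eta^2<2\pi;\tag{13}$$

$$\Big\|\sum a_{uq}\psi_{uq}\Big\|^2\ge c\sum|a_{uq}|^2\quad\text{for all finite sums},\qquad\text{if }\eta^2>2\pi.\tag{14}$$

A candlestick $(h,l,s)$ will be described by $x=h$, $y=h-s$ and $R=h-l$, so that $0<x,y<R$. Put

$$a=x/R,\qquad b=y/R,\qquad w=a(1-b)+b(1-a),\qquad d=2R-|x-y|.$$

LEMMA 7. *For every $\varepsilon>0$, the density $p$ of the candlestick satisfies*

$$p\ge cw\exp\Big\{-(1+\varepsilon)\Big(\frac{d^2}2+\frac{\pi^2}{2R^2}\Big)\Big\}.$$

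PROOF. At rate $\theta^2/2$, the resolvent density from $0$ to $s$ of Brownian motion killed outside $(l,h)$ is

$$\frac{2\sinh\theta(\min(0,s)-l)\,\sinh\theta(h-\max(0,s))}{\theta\sinh\theta R}.$$

Applying $-\partial_h\partial_l$, we find that the Laplace transform in time of the candlestick density is

$$2\theta\,\frac{\sinh\theta x\,\sinh\theta(R-y)+\sinh\theta(R-x)\,\sinh\theta y}{\sinh^3\theta R}.$$

Let $\Theta_a$ be the exit time from the unit ball of three-dimensional Brownian motion started at radius $a$. Its Laplace transform is $\sinh(a\theta)/(a\sinh\theta)$. So both terms above are transforms of positive functions. By symmetry suppose $x\ge y$, so that $a(1-b)\ge w/2$. Keeping the first term gives $p\ge wR^{-3}\varphi(R^{-2})$, where $\varphi$ is the density of the independent sum $\Theta_0+\Theta_a+\Theta_{1-b}$.

The density of $\Theta_0$ is

$$\varphi_0(u)=\pi^2\sum_{k\ge1}(-1)^{k+1}k^2e^{-k^2\pi^2u/2}=\sqrt{\frac2{\pi u^5}}\sum_{k\ge0}\big((2k+1)^2-u\big)e^{-(2k+1)^2/(2u)}.$$

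Using the first series for $u\ge1/2$ and the second for $u\le1/2$, we get

$$\varphi_0(u)\ge c\exp\{-(1+\varepsilon)(1/(2u)+\pi^2u/2)\}.$$

Looking at one coordinate of the motion gives $P(\Theta_a\le u)\ge c\exp\{-(1+\varepsilon)(1-a)^2/(2u)\}$.

Split $u=R^{-2}$ as $u_0+u_1+u_2$, in the proportions $1:(1-a+\varepsilon):(b+\varepsilon)$. Since $1+(1-a)+b=d/R$,

$$\varphi(u)\ge P(\Theta_a\le u_1)P(\Theta_{1-b}\le u_2)\min_{[u_0,u]}\varphi_0\ge c\exp\Big\{-(1+\varepsilon)\Big(\frac{(1+2\varepsilon)d^2}2+\frac{\pi^2}{2R^2}\Big)\Big\}.$$

Finally $R^{-3}\ge ce^{-\varepsilon d^2}$, and $\varepsilon$ was arbitrary. □

LEMMA 8. *Fix $0<\gamma<\pi/2$ and $0<\nu<1/4$. With $t=1/(1+e^{-v})$, the function $\psi(v)=(Ag)(t)\sqrt{t(1-t)}$ extends analytically to the strip $|\operatorname{Im}v|\le\gamma$, and there*

$$|\psi(v)|\le K\|g\|e^{-\nu|\operatorname{Re}v|}.$$

PROOF. By approximation, we may take $g$ continuous, with compact support in $\{0<x,y<R\}$. Let $k_t$ be the transition density of Brownian motion killed outside $(l,h)$. Then

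$$\int_0^tAg=E[g(C)X(t)]=-\int g\,\partial_h\partial_lm_t\,dh\,dl\,ds,\qquad m_t\equiv\int_l^hk_t(0,z)\,z\,k_{1-t}(z,s)\,dz.$$

The heat equation and integration by parts give

$$\partial_tm_t=\int_l^hk_t(0,z)\,\partial_zk_{1-t}(z,s)\,dz,\qquad\partial_t^2m_t=\tfrac12\big[\partial_zk_t(0,z)\,\partial_zk_{1-t}(z,s)\big]_{z=l}^{z=h}.$$

The two boundary terms are exchanged, up to sign, by $X\mapsto-X$, so we treat the one at $h$. It contributes $\int gW_t$ to $(Ag)'(t)$, where

$$W_t=2(\partial_x+\partial_y+\partial_R)\partial_R\big[f_t(x,R)f_{1-t}(y,R)\big],$$

and $f_t(x,R)$ is the density of exit, at time $t$, through a barrier at distance $x$:

$$f_t(x,R)=\sum_{k\in\mathbb Z}\frac{x+2kR}{\sqrt{2\pi t^3}}e^{-(x+2kR)^2/(2t)}=\frac\pi{R^2}\sum_{k\ge1}k\sin\frac{k\pi x}R\,e^{-k^2\pi^2t/(2R^2)}.$$

This is analytic in $\operatorname{Re}t>0$. In our strip, $|\arg t|+|\arg(1-t)|\le\gamma$, which gives the analytic extension. It also gives

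$$\frac1{\operatorname{Re}(1/t)}+\frac1{\operatorname{Re}(1/(1-t))}=1+\tan|\arg t|\,\tan|\arg(1-t)|\le\kappa\equiv1+\tan^2\frac\gamma2<2.\tag{15}$$

Let $\partial^j$ be a derivative of order $j\le2$ in $(x,R)$. Put $x_*=2R-x$ if it involves $\partial_R$, and $x_*=x$ otherwise. For any $\varepsilon>0$,

$$|\partial^jf_t|\le K|t|^{-1-j/2}\exp\Big\{-(1-\varepsilon)\Big(\frac{x_*^2}2\operatorname{Re}\frac1t+\frac{\pi^2\operatorname{Re}t}{2R^2}\Big)\Big\}.\tag{16}$$

Indeed, when $R^2\ge|t|$ we differentiate the first series, noting that $\partial_R$ removes the term $k=0$. When $R^2\le|t|$ we differentiate the second. Polynomial factors are absorbed by $\varepsilon$, and in each case the other term in the exponent of (16) is bounded.

Expand $W_t$ by Leibniz's rule. Each term has $j$ derivatives on the first factor and $2-j$ on the second, and at least one of them is $\partial_R$. Defining $y_*$ like $x_*$, we therefore have $x_*+y_*\ge d\ge R$. By (15) and the Cauchy–Schwarz inequality,

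$$\Xi\equiv x_*^2\operatorname{Re}\frac1t+y_*^2\operatorname{Re}\frac1{1-t}\ge\frac{d^2}\kappa.$$

Since $\kappa<2$, Lemma 7 and (16), with $\varepsilon$ small, give

$$\frac{|\text{term}|^2}p\le K|t|^{-2-j}|1-t|^{-4+j}\,w^{-1}\exp\{-c(\Xi+R^2+R^{-2})\}.\tag{17}$$

We integrate this against $R^2\,da\,db\,dR$, using $\int_0^1w^{-1}db\le K\log(1/(a(1-a)))$. By symmetry suppose $|t|\le|1-t|$, so that $|1-t|\ge1/2$. If the first factor carries a $\partial_R$, then $x_*\ge R$ and $\Xi+R^{-2}\ge c|t|^{-1/2}$, so the integral of (17) is bounded. Otherwise $j\le1$ and $e^{-c\Xi}\le K(|t|^{1/2}/(aR))^{4\nu}$. As $4\nu<1$, the integral is then at most $K|t|^{-3+2\nu}$. The Cauchy–Schwarz inequality now yields

$$|(Ag)'(t)|\le K\|g\|\,|t(1-t)|^{-3/2+\nu}.$$

Together with $\|Ag\|\le\|g\|$, this gives $|(Ag)(1/2)|\le K\|g\|$. In the strip, $dt/dv=t(1-t)$ has modulus comparable to $e^{-|\operatorname{Re}v|}$. Integrating from $v=0$, we get $|Ag|\le K\|g\|e^{(1/2-\nu)|\operatorname{Re}v|}$, as required. □

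PROOF OF PROPOSITION 3. *Upper bound.* Take $\eta^2<2\pi$. In Lemma 8 we have $\|\psi\|=\|Ag\|$. Moving the line of integration to $\operatorname{Im}v=-\gamma\operatorname{sgn}q$ gives

$$|\langle\psi,\psi_{uq}\rangle|\le K\|g\|e^{-\nu|u|-\gamma|q|}.$$

Suppose that these coefficients vanish whenever $\nu|u|+\gamma|q|\le(1+\varepsilon)\Lambda/2$. Then (13) gives $\|Ag\|^2\le K\Lambda e^{-(1+\varepsilon)\Lambda}\|g\|^2$. So $A$ is compact, and for large $\Lambda$ the min–max principle bounds $N(\Lambda)$ by the number of conditions imposed. This number is asymptotic to $(1+\varepsilon)^2\Lambda^2/(2\nu\gamma\eta^2)$. Let $\varepsilon\to0$, $\nu\to1/4$, $\gamma\to\pi/2$ and $\eta^2\to2\pi$ to obtain $\limsup N(\Lambda)/\Lambda^2\le2/\pi^2$.

*Lower bound.* Take $\eta^2>2\pi$ and $u<0$. We have $\psi_{uq}(v)=\int\hat\psi(\omega)e^{i\omega v}d\omega$, where $\hat\psi(\omega)=(2\pi)^{-1/2}e^{-(\omega-q)^2/2-i\omega u}$. For $t,x>0$, define

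$$h_{uq}(t)=t^{-1/2}\psi_{uq}(\log t),\qquad g_{uq}(x)=-\pi\int\hat\psi(\omega)\frac{2^{-i\omega}x^{2i\omega-1}}{\Gamma(i\omega)}\,d\omega.$$

The integral may be taken along any horizontal line, so $g_{uq}$ and $g_{uq}'$ are bounded. On the line $\operatorname{Im}\omega=-1/4$, Plancherel's theorem and Stirling's formula give

$$\|g_{uq}(H)\|^2\le\int_0^\infty|g_{uq}|^2dx\le K\int\frac{e^{-(\xi-q)^2+|u|/2}}{|\Gamma(1/4+i\xi)|^2}\,d\xi\le K(1+|q|)e^{\pi|q|+|u|/2}.\tag{18}$$

Let $\tau$ be the time of the maximum of $X$. The Malliavin derivative of $H$ is $1_{[0,\tau]}$, so

$$A[g(H)](t)=E[g'(H);\tau>t]\tag{19}$$

for $C^1$ functions $g$ with bounded derivative. The time $\tau$ has the arcsine law, and $H/\sqrt\tau$ is an independent Rayleigh variable. Thus $E[H^z\mid\tau=s]=(2s)^{z/2}\Gamma(1+z/2)$ for $\operatorname{Re}z>-2$. Working on the same line as in (18), we find $E[g_{uq}'(H)\mid\tau=s]=-\pi\sqrt s\,h_{uq}'(s)$. Hence

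$$A[g_{uq}(H)](t)=-\int_t^1h_{uq}'(s)(1-s)^{-1/2}\,ds.$$

Now $|h_{uq}'(s)|\le K(1+|q|)e^{u/4}s^{-7/4}$, and $0\le(1-s)^{-1/2}-1\le s(1-s)^{-1/2}$. Both $|h_{uq}(1)|$ and the norm of $h_{uq}$ in $L^2(1/2,\infty)$ are at most $Ke^{u/4}$. Therefore

$$\big\|A[g_{uq}(H)]-h_{uq}1_{(0,1/2)}\big\|\le K(1+|q|)e^{u/4}.\tag{20}$$

The reversed motion $X(1)-X(1-\cdot)$ has maximum $S-L$. So $A[g_{uq}(S-L)]$ is the reflection of $A[g_{uq}(H)]$ about $t=1/2$.

List as $g_1,\dots,g_J$ the functions $g_{uq}(H)$ and $g_{uq}(S-L)$ for the lattice points with

$$u\le-\varepsilon\Lambda,\qquad|u|/2+\pi|q|\le(1-\varepsilon)\Lambda.$$

Then $J\sim(2-3\varepsilon)^2\Lambda^2/(\pi\eta^2)$. The $h_{uq}$ satisfy (14) in $L^2(0,\infty)$. Their tails beyond $1/2$ and the errors in (20) are exponentially small in $\Lambda$, while $J=O(\Lambda^2)$. So for large $\Lambda$ and $g=\sum a_jg_j$, using (18) for the second inequality,

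$$\|Ag\|^2\ge c\sum|a_j|^2,\qquad\|g\|^2\le K\Lambda^3e^{(1-\varepsilon)\Lambda}\sum|a_j|^2.$$

The min–max principle gives $N(\Lambda)\ge J$ for large $\Lambda$. Letting $\varepsilon\to0$ and $\eta^2\to2\pi$ completes the proof. □

**6. Quadratic estimators.** It remains to prove the two statements about the constant $1/2$.

PROOF OF THEOREM 2. (i) Let $D=H+L-S$ and $U=D/(3-4\log2)^{1/2}$, so that $EU^2=1$ and $E[SU]=0$. The fourth moments of Garman and Klass (1980), reproduced in Meilijson (2011), are $EH^4=3$, $EH^3S=9/4$, $EH^2S^2=2$, $EHS^3=3/2$ and

$$EH^2L^2=3-4\log2,\qquad EHLS^2=2-2\log2-\tfrac78\zeta(3),$$

$$EH^3L=3-3\log2-\tfrac98\zeta(3),\qquad EH^2LS=\tfrac94-2\log2-\tfrac78\zeta(3).$$

With the symmetry $(H,L,S)\mapsto(-L,-H,-S)$, they give

$$ES^2D^2=5-4\log2-\tfrac74\zeta(3),\qquad ED^4=15-24\log2+\tfrac32\zeta(3).$$

By (19) and the same symmetry, $(AD)(t)=1-(4/\pi)\arcsin\sqrt t$, so $\|\Pi_1D\|^2=1-8/\pi^2$. Numerically,

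$$ES^2U^2<0.5445,\qquad EU^4<3.2400,\qquad\|\Pi_1U\|^2>0.8329.$$

The functionals $SU$ and $U^2$ are even in $X$, and $U$ is odd. So (2) gives

$$E_\rho[S_1U_1S_2U_2]\le\rho^2ES^2U^2,\qquad E_\rho[U_1^2U_2^2]\le1+\rho^2(EU^4-1),$$

and $\rho E_\rho[U_1U_2]\ge\rho^2\|\Pi_1U\|^2$. Since $E_\rho[S_1^2S_2^2]=1+2\rho^2$, expanding the square of $\hat\rho_Q-\rho$ with (1) gives

$$E_\rho(\hat\rho_Q-\rho)^2\le\frac12+\rho^2\Big(\frac{1+2ES^2U^2+EU^4}4-\|\Pi_1U\|^2\Big)\le\frac12+0.4994\,\rho^2.$$

At $\rho=0$ the left side equals $1/2$.

(ii) For a cross-quadratic estimator, the statistics $\zeta$ in (12) may be taken linear in the prices. Then $\Pi_1E[\zeta\mid X]$ lies in the span of $\Pi_1H$, $\Pi_1L$ and $S$. The range $H-L$ is even in $X$, so $\Pi_1H=\Pi_1L$. Hence at most two of the $\mu_i$ are nonzero, and $\sum\mu_i^2\le2$. □

**7. Conclusions.** Estimating correlations one pair at a time can lose an unbounded factor in efficiency. In the single-index model, a single day's candlesticks give exactly unbiased estimators with vanishing variance precisely when the squared loadings have infinite sum. For pairwise estimators and loadings spread down to zero, the constant $1/2$ of Rogers and Zhou is replaced asymptotically by $\pi^2/(2\log^2n)$.

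Like theirs, our theorem is stated for driftless Brownian prices with unit variances. We also need the loadings to be known, and our estimators do not extend to unknown volatilities by scaling, as (1) does. Theorem 1 is asymptotic, and we have made no numerical study of the gain for markets of realistic size. Finally, the criterion for vanishing variance applies to all estimators, but the sharp constant is proved only in the pairwise class. The exact order of $V_n$ remains open.
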